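# A Short Proof of the Equivalence between Neyman Orthogonality and Pathwise Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators can be built from Neyman orthogonal estimating functions or from influence functions, and Chen, Kennedy and Balakrishnan (2026) gave conditions under which the two starting points are equivalent. Their proof first differentiates the expectation of a fixed function and then controls the error caused by letting the function vary. In this note, we give a proof that needs neither step. Integrating the increment of the estimating function against the geometric mean of two densities yields an exact equality between two inner products, and both directions of the equivalence rest on its limit. The argument is self-contained, and it removes the boundedness conditions on the scores and on the estimating function.

## 1 Introduction

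Double/debiased machine learning (Chernozhukov et al., 2018) estimates a parameter $\beta$ through an estimating function $m(Z;\beta,\eta)$ whose mean is unaffected, to first order, by errors in the nuisance $\eta$. This property is called *Neyman orthogonality*. Semiparametric theory (Bickel et al., 1998; van der Vaart, 1998) starts instead from *pathwise differentiability*, under which an influence function represents the derivatives of $\beta$ along submodels. Chen, Kennedy and Balakrishnan (2026), henceforth CKB, proved that each notion leads to the other. Their Theorem 1 turns an orthogonal estimating function into an influence function, and their Theorem 2 gives the converse under a local product structure.

Both theorems depend on a generalized information equality (Newey, 1994; van der Laan and Robins, 2003). If $P_t$ is a submodel with score $s$, and $m_t$ has mean zero under $P_t$ and derivative $\dot m$ at $t=0$, then
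$$
\mathbb E_0[\dot m]=-\mathbb E_0[m_0s]. \tag{1}
$$
Formally, this is the product rule. The work lies in justifying it when the integrand and the measure move together.

CKB do so in two steps. They differentiate the expectation of a fixed bounded function (their Lemma 2), and then show that the difference quotients of $m_t$ have the same limiting mean under $P_t$ as under $P_0$ (their Lemma 3). Each step splits off a remainder and estimates it. The argument of van der Laan and Robins (2003, Lemma 1.2) uses a stronger notion of score than quadratic mean differentiability. Its adaptation in Appendix B.2 of CKB again has a fixed-integrand step and a remainder estimate, and it assumes a uniform bound on $m$. Argañaraz and Escanciano (2026, Definition 1 and Lemma 22) obtain the equality for unbounded functions. They include the fixed-integrand step among their hypotheses, and refer to Ibragimov and Has'minskii (1981, Lemma I.7.2) for its verification.

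We avoid both steps by integrating $m_t-m_0$ against $\sqrt{p_0p_t}$, rather than against either density. The two mean-zero conditions give
$$
\int (m_t-m_0)\sqrt{p_0p_t}\,d\nu
=-\int\bigl(m_t\sqrt{p_t}+m_0\sqrt{p_0}\bigr)\bigl(\sqrt{p_t}-\sqrt{p_0}\bigr)\,d\nu .
$$
This identity has no remainder. After division by $t$, each side is the inner product of two convergent vectors in $L_2(\nu)$, and the limit is (1). Calculations with square roots of densities are classical in proofs of the Cramér–Rao inequality (Pitman, 1979; Ibragimov and Has'minskii, 1981), and placing a difference between the two end states parallels the integral Hellmann–Feynman formula of Parr (1964). Our contribution is to use this pairing in place of the differentiation lemmas.

Lemma 1 carries out the computation. Theorems 1 and 2 then give the two theorems of CKB under weaker hypotheses. The proofs invoke no outside result and do not depend on the appendices.

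## 2 Background

Let $\mathcal P$ be a model on $(\mathcal Z,\mathcal A)$ dominated by a $\sigma$-finite measure $\nu$. Lower-case letters denote densities. Expectation under a fixed $P_0\in\mathcal P$ is written $\mathbb E_0$, and $L_2^0(P_0)$ is the mean-zero subspace of $L_2(P_0)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$, so the Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|/\sqrt2$. With $u_0:=\sqrt{p_0}$, we have $\langle fu_0,gu_0\rangle=\mathbb E_0[fg]$ for $f,g\in L_2(P_0)$.

### 2.1 Regular Submodels and Scores

**Definition 1 (Regular submodel).** A path $\{P_t:|t|<\epsilon\}\subset\mathcal P$ through $P_0$ is *regular* with *score* $s\in L_2^0(P_0)$ if $u_t:=\sqrt{p_t}$ satisfies
$$
\frac{u_t-u_0}{t}\to\tfrac12\, s\,u_0\quad\text{in }L_2(\nu)\text{ as }t\to0. \tag{2}
$$
The *tangent space* $\mathcal T$ is the closed linear span of all scores in $L_2(P_0)$.

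In particular, $u_t\to u_0$ in $L_2(\nu)$ along every regular submodel.

**Definition 2 (Pathwise differentiability).** A functional $\beta:\mathcal P\to\mathbb R$ is *pathwise differentiable* at $P_0$ with *influence function* $\varphi\in L_2^0(P_0)$ if $\frac{d}{dt}\beta(P_t)|_{t=0}=\mathbb E_0[\varphi s]$ along every regular submodel, where $s$ is its score.

### 2.2 Estimating Functions and Neyman Orthogonality

The nuisance is a functional $\eta:\mathcal P\to\mathcal H$, where $\mathcal H$ is a subset of a normed space $\mathcal V$. Put $\beta_0:=\beta(P_0)$ and $\eta_0:=\eta(P_0)$. Let $\dot{\mathcal H}$ consist of those $h\in\mathcal V$ for which $\eta_0+th\in\mathcal H$ whenever $|t|$ is small. An *estimating function* is a map $m:\mathcal Z\times\mathbb R\times\mathcal H\to\mathbb R$ that is measurable in its first argument. We write $m_0:=m(\cdot\,;\beta_0,\eta_0)$. Two assumptions are common to both directions.

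**Assumption 1 (Correct specification).** $\mathbb E_P[m(Z;\beta(P),\eta(P))]=0$ whenever $P\in\mathcal P$ and $(\beta(P),\eta(P))$ is sufficiently close to $(\beta_0,\eta_0)$.

**Assumption 2 (Fréchet differentiability).** As a map into $L_2(P_0)$, the function $(\beta,\eta)\mapsto m(\cdot\,;\beta,\eta)$ has the expansion
$$
m(\cdot\,;\beta,\eta)=m_0+D(\beta-\beta_0,\eta-\eta_0)+o\bigl(|\beta-\beta_0|+\|\eta-\eta_0\|_{\mathcal V}\bigr) \tag{3}
$$
for some bounded linear map $D:\mathbb R\times\mathcal V\to L_2(P_0)$.

Define the Jacobian and the nuisance derivative by
$$
G:=\mathbb E_0[D(1,0)]=\mathbb E_0[\partial_\beta m(Z;\beta_0,\eta_0)],\qquad L[h]:=\mathbb E_0[D(0,h)].
$$

**Definition 3 (Neyman orthogonality).** The function $m$ is *Neyman orthogonal* if $\frac{d}{dt}\mathbb E_0[m(Z;\beta_0,\eta_0+th)]|_{t=0}=0$ for every $h\in\dot{\mathcal H}$.

Taking expectations in (3) shows that this derivative exists and equals $L[h]$. Neyman orthogonality therefore says that $L$ vanishes on $\dot{\mathcal H}$.

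### 2.3 Differentiating the Moment Condition

Along a submodel, write $\beta_t:=\beta(P_t)$, $\eta_t:=\eta(P_t)$ and $m_t:=m(\cdot\,;\beta_t,\eta_t)$.

**Definition 4 (Smooth submodel).** A regular submodel is *smooth* if

1. the path $t\mapsto(\beta_t,\eta_t)$ has a derivative $(\dot\beta,\dot\eta)\in\mathbb R\times\dot{\mathcal H}$ at $0$, in the norm of $\mathbb R\times\mathcal V$;
2. $m_tu_t\to m_0u_0$ in $L_2(\nu)$.

All the submodels in the hypotheses of CKB are smooth. Condition 1 is their coordinate smoothness. Their Assumptions 7 and 13 require, among other things, that $m_0$ be bounded and that $\mathbb E_{P_t}[(m_t-m_0)^2]\le Ct^2$ for small $t$. These give condition 2, since
$$
\|m_tu_t-m_0u_0\|\le\sqrt C\,|t|+\sup_z|m_0(z)|\,\|u_t-u_0\|\to0. \tag{4}
$$

**Lemma 1 (Information equality).** *Under Assumptions 1 and 2, every smooth submodel with score $s$ satisfies*
$$
G\dot\beta+L[\dot\eta]=-\mathbb E_0[m_0s]. \tag{5}
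$$

*Proof.* For small $t$, the functions $m_tu_0$ and $m_tu_t$ lie in $L_2(\nu)$, by Assumption 2 and condition 2 respectively. Since $(\beta_t,\eta_t)\to(\beta_0,\eta_0)$, Assumption 1 gives $\langle m_tu_t,u_t\rangle=\langle m_0u_0,u_0\rangle=0$. Hence
$$
\Bigl\langle \frac{m_t-m_0}{t}\,u_0,\;u_t\Bigr\rangle
=-\Bigl\langle m_tu_t+m_0u_0,\;\frac{u_t-u_0}{t}\Bigr\rangle, \tag{6}
$$
because both sides expand to $t^{-1}\int(m_t-m_0)u_0u_t\,d\nu$.

Substituting condition 1 into (3) gives $(m_t-m_0)/t\to\dot m:=D(\dot\beta,\dot\eta)$ in $L_2(P_0)$. By this, (2) and condition 2, all four vectors in (6) converge in $L_2(\nu)$. Letting $t\to0$, we obtain
$$
\langle \dot m\,u_0,\;u_0\rangle=-\bigl\langle 2m_0u_0,\;\tfrac12su_0\bigr\rangle,
$$
which is (5). ∎

**Remark 1 (When condition 2 is automatic).** Suppose that $p_t=r_tp_0$ with $r_t\to1$ uniformly. Then condition 2 follows from condition 1 and Assumption 2, because $m_tu_t=\sqrt{r_t}\,m_tu_0$ and $m_t\to m_0$ in $L_2(P_0)$. The submodels that CKB construct in their three examples all have this form, so no separate moment bound needs to be checked there.

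## 3 Equivalence Between Neyman Orthogonality and Pathwise Differentiability

We now read (5) in two ways. If $L[\dot\eta]=0$, it determines $\dot\beta$. If $\dot\beta$ is already known in terms of the score, it determines $G$ and $L$.

### 3.1 Neyman Orthogonality Implies Pathwise Differentiability

**Assumption 3 (Dense class of submodels).** The scores of the smooth submodels are dense in $\mathcal T$.

**Assumption 4 (Nondegenerate Jacobian).** $G\neq0$.

**Assumption 5 (Neyman orthogonality).** $L[h]=0$ for all $h\in\dot{\mathcal H}$.

**Assumption 6 (Hellinger Lipschitz).** For some $c,\delta>0$, the bound $|\beta(P)-\beta(Q)|\le cH(P,Q)$ holds for all $P,Q\in\mathcal P$ within Hellinger distance $\delta$ of $P_0$.

Our Assumptions 1, 2 and 4–6 are Assumptions 4, 6 and 8–10 of CKB. By (4), their Assumptions 5 and 7 imply our Assumption 3. The next result therefore contains their Theorem 1.

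**Theorem 1 (Forward direction).** *Under Assumptions 1–6, the function $\varphi:=-G^{-1}m_0$ is an influence function of $\beta$ at $P_0$. In particular, $\beta$ is pathwise differentiable there.*

*Proof.* Assumptions 1 and 2 give $\varphi\in L_2^0(P_0)$. Set
$$
R(P):=\beta(P)-\beta_0-2\langle\varphi u_0,\sqrt p-u_0\rangle .
$$
By (2), the required formula $\dot\beta=\mathbb E_0[\varphi s]$ holds along a regular submodel exactly when $R(P_t)=o(t)$. Along smooth submodels it holds by Lemma 1, since $L[\dot\eta]=0$.

By Assumption 6 and the Cauchy–Schwarz inequality, there is a constant $K$ such that $|R(P)-R(Q)|\le K\|\sqrt p-\sqrt q\|$ within Hellinger distance $\delta$ of $P_0$. Let $P_t$ be any regular submodel, with score $s$, and let $Q_t$ be a smooth one, with score $g$. Since $R(Q_t)=o(t)$, applying (2) to both submodels gives
$$
\limsup_{t\to0}\Bigl|\frac{R(P_t)}{t}\Bigr|
\le K\lim_{t\to0}\Bigl\|\frac{\sqrt{p_t}-\sqrt{q_t}}{t}\Bigr\|
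=\frac K2\,\|s-g\|_{L_2(P_0)} .
$$
By Assumption 3, the right side can be made arbitrarily small. ∎

**Remark 2 (The Lipschitz step).** The idea of passing from a dense class to all submodels through a Hellinger Lipschitz bound comes from Luedtke and Chung (2024, Lemma 2), and CKB use it as well. Subtracting the linear part of $\beta$ first reduces their Lemma 6 and their three-term approximation to the last display.

### 3.2 Pathwise Differentiability Implies Neyman Orthogonality

**Assumption 7 (Influence function representation).** The function $m_0$ is an influence function of $\beta$ at $P_0$.

**Assumption 8 (Local product structure).** Some smooth submodel has $(\dot\beta,\dot\eta)=(1,0)$, and for each $h\in\dot{\mathcal H}$ some smooth submodel has $(\dot\beta,\dot\eta)=(0,h)$.

Our Assumption 7 is Assumption 11 of CKB. By (4), their Assumptions 12 and 13 imply our Assumption 8. The next result therefore contains their Theorem 2. Once (5) is available, the deduction is the same as theirs.

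**Theorem 2 (Reverse direction).** *Under Assumptions 1, 2, 7 and 8, the function $m$ is Neyman orthogonal and $G=-1$.*

*Proof.* By Assumption 7, the right side of (5) equals $-\dot\beta$. Every smooth submodel thus satisfies
$$
(1+G)\dot\beta+L[\dot\eta]=0. \tag{7}
$$
Taking $(\dot\beta,\dot\eta)=(0,h)$ gives $L[h]=0$, and taking $(\dot\beta,\dot\eta)=(1,0)$ gives $G=-1$. ∎

**Remark 3 (Without product structure).** Proposition 1 of CKB also follows from (7). In its setting, $\beta=\gamma(\eta)$ for a Fréchet differentiable $\gamma$ whose derivative $\gamma'(\eta_0)$ does not vanish identically on $\dot{\mathcal H}$, and each $h\in\dot{\mathcal H}$ is the value of $\dot\eta$ for some smooth submodel. Then (7) reads $L[h]=-(1+G)\gamma'(\eta_0)[h]$, so $m$ is Neyman orthogonal if and only if $G=-1$.

## 4 Discussion

We have proved both theorems of CKB from the single identity (6). Its advantage is that each factor appears in a form whose convergence is already known. The difference quotient of $m_t$ is multiplied by $\sqrt{p_0}$, which matches the space in which $m$ is differentiable. On the other side, $m_t$ and $m_0$ are each multiplied by the square root of their own density. Continuity of the inner product then replaces both differentiation lemmas, and neither the score nor the estimating function needs to be bounded.

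The structural hypotheses remain. A dense class of submodels, a Lipschitz bound and coordinate submodels must still be found in each model. Appendix A shows that condition 2 of Definition 4 can be relaxed further but cannot be deleted. Appendix B verifies all the hypotheses for an unbounded estimating function.

## References

F. Argañaraz and J. C. Escanciano. When is Neyman-orthogonal inference feasible? Existence and relevance. arXiv:2303.11418, version of September 2026.

P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Springer, 1998.

Y. Chen, E. H. Kennedy, and S. Balakrishnan. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

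I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

A. Luedtke and I. Chung. One-step estimation of differentiable Hilbert-valued parameters. *The Annals of Statistics*, 52(4), 2024. arXiv:2303.16711.

W. K. Newey. The asymptotic variance of semiparametric estimators. *Econometrica*, 62(6):1349–1382, 1994.

R. G. Parr. Theorem governing changes in molecular conformation. *The Journal of Chemical Physics*, 40:3726, 1964.

E. J. G. Pitman. *Some Basic Theory for Statistical Inference*. Chapman and Hall, 1979.

M. J. van der Laan and J. M. Robins. *Unified Methods for Censored Longitudinal Data and Causality*. Springer, 2003.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A The Continuity Condition

### A.1 Bounded Variance Suffices

**Proposition 1.** *Lemma 1 and Theorems 1 and 2 remain true if condition 2 of Definition 4 is weakened to $\mathbb E_{P_t}[m_t^2]=O(1)$ as $t\to0$.*

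*Proof.* The theorems use condition 2 only through Lemma 1. Identity (6) still holds, and its left side has the same limit as before. Since $\|m_tu_t\|$ is bounded and (2) holds in norm, the right side also keeps its limit, provided that
$$
\langle m_tu_t,ku_0\rangle\to\mathbb E_0[m_0k]
$$
for $k=s$. For bounded $k$ this convergence holds, because $\langle m_tu_t,ku_0\rangle=\langle m_tu_0,ku_t\rangle$ and both of these vectors converge. The linear functionals $k\mapsto\langle m_tu_t,ku_0\rangle$ are uniformly bounded on $L_2(P_0)$ for small $t$. By density, the convergence extends to every $k\in L_2(P_0)$. ∎

### A.2 The Condition Cannot Be Deleted

Let $\mathcal Z=\{-1,0,1\}$ with counting measure, and let $\mathcal P=\{P_t:|t|<1/2\}$, where
$$
p_t(0)=t^4,\qquad p_t(\pm1)=(1-t^4)(1\pm t)/2 .
$$
This path is regular with score $s(z)=z$. Take $\beta(P_t)=t$ and $\mathcal H=\mathcal V=\{0\}$, and define
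$$
m(\pm1;\beta)=\pm1-2\beta,\qquad m(0;\beta)=\frac{1-\beta^4}{\beta^3}\quad(\beta\ne0),\qquad m(0;0)=0 .
$$
Then $\mathbb E_{P_t}[m_t]=(1-t^4)(t-2t)+t(1-t^4)=0$, so Assumption 1 holds. The point $0$ is $P_0$-null, so Assumption 2 holds with $G=-2$. Condition 1 holds with $\dot\beta=1$. However, the left side of (5) is $-2$ and the right side is $-1$. Thus Lemma 1 fails under condition 1 alone.

## B Example: The Variance

**Setup.** Fix $M>3$. Let $\mathcal P$ consist of the Lebesgue densities on $\mathbb R$ with $\mathbb E_P[Z^4]<M$, and let $P_0$ be standard normal. Take $\mathcal H=\mathcal V=\mathbb R$ and
$$
\eta(P)=\mathbb E_P[Z],\qquad\beta(P)=\operatorname{Var}_P(Z),\qquad m(z;\beta,\eta)=(z-\eta)^2-\beta .
$$
Here $m_0(z)=z^2-1$ is unbounded, so the theorems of CKB do not apply. Assumption 1 is immediate. The expansion $m=m_0-(\beta-1)-2z\eta+\eta^2$ gives Assumption 2, with $G=-1$ and $L=0$.

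For bounded mean-zero $s$, the density $p_t=p_0(1+ts)$ lies in $\mathcal P$ for small $t$. The path is regular with score $s$, since $\sqrt{1+ts}=1+ts/2+O(t^2)$ uniformly. It has $\dot\beta=\mathbb E_0[Z^2s]$ and $\dot\eta=\mathbb E_0[Zs]$, and it is smooth by Remark 1.

**Forward direction.** These scores are dense in $L_2^0(P_0)$, which gives Assumption 3. For $j=1,2$,
$$
\bigl|\mathbb E_P[Z^j]-\mathbb E_Q[Z^j]\bigr|
=\bigl|\langle z^j(\sqrt p+\sqrt q),\sqrt p-\sqrt q\rangle\bigr|
\le2M^{j/4}\|\sqrt p-\sqrt q\| .
$$
Since $|\eta(P)|\le M^{1/4}$ on $\mathcal P$, it follows that $|\beta(P)-\beta(Q)|\le6\sqrt M\,\|\sqrt p-\sqrt q\|$, which gives Assumption 6. By Theorem 1, $z^2-1$ is an influence function of the variance.

**Reverse direction.** We have $\mathbb E_0[\cos Z]=\mathbb E_0[Z\sin Z]=e^{-1/2}$ and $\mathbb E_0[Z^2\cos Z]=0$. The scores $1-e^{1/2}\cos z$ and $he^{1/2}\sin z$ therefore give $(\dot\beta,\dot\eta)=(1,0)$ and $(0,h)$, respectively. Assumption 8 holds, and Theorem 2 recovers Neyman orthogonality and $G=-1$.
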